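\documentclass[12pt,journal,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\newtheorem{Definition}{Definition}
\theoremstyle{definition}
\newtheorem{Example}{Example}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{On Learning Temporally Fair Schedulers over Arbitrary Bounded Channels: The Clairvoyant Utility--Fairness Trade-off up to a Logarithmic Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A temporally fair scheduler trades system utility against lag, the number of time-slots by which a user is ahead of or behind its demanded share. The best trade-off depends on the channel statistics, which the scheduler does not know. In this work, it is shown that one threshold based scheduler nearly attains the trade-off of a clairvoyant scheduler on every channel. The system is fixed, the utilities are bounded, and the demands lie in the relative interior of the feasible region. The scheduler is deterministic, and its guarantee holds for every individual sequence of channel realizations. For stationary channels it reads as follows. If a clairvoyant scheduler with lag $D\geq1$ comes within $\delta$ of the optimal long-term utility in the mean, then the proposed scheduler, with lag $D'=O(D\log(2/\epsilon)/\eta)$, comes within $(1+\eta)\delta+\epsilon+O(D'/t)$ after $t$ time-slots. Here $\eta,\epsilon\in(0,1]$ are design parameters. No independence, mixing or smoothness is required. For small $\eta$ and $\epsilon\leq\eta^2$, this order of lag is necessary in every system, even if the statistics are known. The result determines the exponent at which temporal shares can converge while the mean utility approaches its optimum from above. For regular independent and identically distributed channels with binding demands, the exponent is $2/3$.
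\end{abstract}

\section{Introduction}

An opportunistic scheduler activates users when their channels are good. Temporal fairness limits this freedom by prescribing the fraction of time-slots given to each user. When only long-term fractions matter, the optimal utility is attained by a threshold based strategy (TBS), which adds a fixed offset for each active user before comparing utilities \cite{liu,general}. The optimal thresholds depend on the channel statistics and have to be learned.

Shirani, Shahsavari and Erkip \cite{source} studied this learning problem for independent and identically distributed (i.i.d.) channels. They showed that unbiased estimates of the thresholds converge no faster than $1/\sqrt t$. They also showed that the utility can approach its optimum from above, because a scheduler may ignore the demands for long periods. Hence a rate of convergence (RoC) for the utility is informative only together with a bound on the \emph{lag}, the number of time-slots by which users are ahead of or behind their shares. The question is how close a learning scheduler can come to the optimal utility for a given lag.

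The known answers, mostly for queueing versions of the problem, are of two kinds. The first kind is sharp or nearly so, and is tied to a statistical model. To come within $\delta$ of the optimum, smooth models need a backlog of order $\delta^{-1/2}$ \cite{berry}, which can be attained up to a logarithm without knowing the statistics \cite{downlink}. Certain polyhedral models need only a polylogarithmic backlog \cite{superfast,huang,energy}. When constraints are imposed only at the end of a window, fast rates also rest on independent or Markovian inputs with further structure \cite{short,bray,chenwang,lizhang}. The second kind holds for arbitrary sequences. Neely's universal scheduler \cite{universal}, with backlog of order $D'$, loses $O(D/D')$ per slot against policies that look $D$ slots ahead. This bound does not improve on favorable channels. It needs a backlog of order $D/\delta$ to certify a loss of $\delta$, even where a logarithmic backlog is enough.

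In this paper, we give a guarantee that holds for arbitrary sequences and is nearly sharp for each of them. We consider orthogonal and non-orthogonal multiple access (OMA and NOMA), with bounded utilities and demands in the relative interior of the feasible region. Let $V_t(D)$ be the largest total utility of a clairvoyant schedule whose lag stays below $D$. We construct a causal scheduler with lag $D'=O(D\log(2/\epsilon)/\eta)$ whose total utility $S_t$ satisfies
\[
V_t(D)-S_t\leq\eta\,\big(V_t(D'')-V_t(D)\big)+\epsilon t,\qquad D''=O(D'/\eta),
\]
on every sequence and at every time. Thus, apart from $\epsilon t$, the scheduler loses only a small fraction of what the clairvoyant itself loses by keeping its lag small. The constants depend on the system, and are polynomial in the number of users for OMA. To our knowledge, no multiplicative guarantee of this kind was known.

Three further results follow. On every stationary channel, the scheduler attains the clairvoyant trade-off up to a factor $1+\eta$ and an additive $\epsilon$ in the loss, and a logarithmic factor in the lag. This factor in the lag has the optimal order. Finally, we characterize the exponents $\beta$, apart from the critical one, for which the temporal shares can converge as $t^{-\beta}$ while the mean utility converges from above.

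\textit{Notation:} We write $[n]=\{1,\dots,n\}$ and $y_+=\max(y,0)$. The Euclidean norm is $|\cdot|$, and $u\cdot v$ is the inner product. Logarithms are natural.

\section{Preliminaries}

\subsection{System Model}

We use the model of \cite{general,source}. There are $n$ users and a family $\mathsf V=\{\mathcal V_1,\dots,\mathcal V_m\}$, $m\geq2$, of distinct \emph{virtual users}. These are the sets of users that can be active together. Let $a_j\in\{0,1\}^n$ be the indicator vector of $\mathcal V_j$. In OMA, the $a_j$ are the unit vectors.

The vector of demanded temporal shares is $w$. Define
\[
b_j=a_j-w,\qquad E=\operatorname{span}\{b_j-b_k:j,k\in[m]\}.
\]
We assume that $w$ lies in the relative interior of the convex hull of the $a_j$. Then every $b_j$ lies in $E$, and there is $\rho\in(0,1]$ such that the convex hull of the $b_j$ contains $\{z\in E:|z|\leq\rho\}$.

\begin{Definition}[\bf Channel Sequence]
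A channel sequence is an arbitrary sequence of performance vectors $R_t=(R_{1,t},\dots,R_{m,t})\in[0,1]^m$, $t\geq1$. The entry $R_{j,t}$ is the utility of activating $\mathcal V_j$ in slot $t$.
\end{Definition}

\begin{Definition}[\bf Scheduler]
A causal scheduler selects $J_t\in[m]$ after observing $R_1,\dots,R_t$. Its lag, total utility and average utility are
\[
q_t=\sum_{s\leq t}b_{J_s},\qquad S_t=\sum_{s\leq t}R_{J_s,s},\qquad U_t=S_t/t.
\]
Its vector of temporal shares is $A_t=w+q_t/t$. It is threshold based if $J_t$ maximizes $R_{j,t}+\lambda_t\cdot a_j$, where $\lambda_t$ is determined before slot $t$.
\end{Definition}

For $\lambda\in E$, define the dual function and the \emph{reduced costs} of slot $t$ by
\[
g_t(\lambda)=\max_j\,(R_{j,t}+\lambda\cdot b_j),\qquad
c^\lambda_{j,t}=g_t(\lambda)-R_{j,t}-\lambda\cdot b_j.
\]
Each reduced cost is convex and $2\sqrt n$-Lipschitz in $\lambda$. Furthermore,
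\begin{equation}\label{eq:basic}
g_t(0)\leq1,\qquad g_t(\lambda)\geq\rho|\lambda|,\qquad 0\leq c^\lambda_{j,t}\leq1+2\sqrt n\,|\lambda|.
\end{equation}

\subsection{Prior Literature}

Our thresholds are the sum of a learned vector and a correction that depends on the lag. This architecture is due to Huang, Liu and Hao \cite{huang}, who learn the vector from the empirical channel distribution. Exponential corrections appear in online routing \cite{aap} and in Neely's delay-optimal schedulers \cite{downlink,superfast}. The region in which we confine the lag is essentially a zonotope. Related regions appear in balancing games \cite{barany} and in adversarial load balancing \cite{akk}. Stability without utilities, for adversarial channels with finite rate sets, was studied in \cite{andrews}.

Two steps are new. The first is a correction whose effect on every comparison between two virtual users is multiplicatively insensitive to small changes in the lag. The second is to learn the thresholds by applying the following result to the scheduler's own decisions. A closely related result was obtained independently in \cite{argue}.

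\begin{Theorem}[Sellke \cite{sellke}]\label{th:chase}
In a normed space of dimension $d$, there is a deterministic rule that starts at $\xi_0=0$, observes convex functions $f_1,f_2,\ldots\geq0$, and selects $\xi_t$ after observing $f_t$, such that
\[
\sum_{s\leq t}\big(f_s(\xi_s)+\|\xi_s-\xi_{s-1}\|\big)\leq(d+1)\sum_{s\leq t}\big(f_s(\lambda_s)+\|\lambda_s-\lambda_{s-1}\|\big)
\]
for every $t$ and every sequence $(\lambda_s)$ with $\lambda_0=0$.
\end{Theorem}

\subsection{Rates of Convergence}

Our benchmark knows the whole channel sequence and may divide a slot among virtual users. A \emph{time-sharing schedule} is a sequence of probability vectors $x_s$ on $[m]$. Its lag is $q^x_t=\sum_{s\leq t}\sum_jx_{j,s}b_j$.

\begin{Definition}[\bf Clairvoyant Utility]
The clairvoyant utility with lag $D$ is
\[
V_t(D)=\max\Big\{\sum_{s\leq t}x_s\cdot R_s:\ \|q^x_s\|_\infty\leq D\text{ for all }s\leq t\Big\}.
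\]
\end{Definition}

A \emph{stationary channel} is a stationary random channel sequence. Its optimal long-term utility is, in dual form,
\[
U^*=\min_{\lambda\in E}\Ex g_1(\lambda).
\]
Let $\lambda^*$ be a minimizer, that is, an optimal threshold vector. By \eqref{eq:basic}, it exists and $|\lambda^*|\leq1/\rho$. Every time-sharing schedule satisfies
\begin{equation}\label{eq:identity}
\sum_{s\leq t}x_s\cdot R_s=\sum_{s\leq t}g_s(\lambda^*)-\lambda^*\cdot q^x_t-\sum_{s\leq t}x_s\cdot c_s^{\lambda^*}.
\end{equation}
Consequently,
\begin{equation}\label{eq:weak}
\Ex V_t(D)\leq tU^*+\sqrt n\,D/\rho.
\end{equation}

\begin{Definition}[\bf Clairvoyant Loss and Fairness RoC]
For a stationary channel, the clairvoyant loss is
\[
\Gamma_t(D)=U^*-\Ex V_t(D)/t.
\]
The fairness RoC $\beta^*$ is the supremum of all $\beta\in(0,1)$ for which $\sup_t t^\beta\,\Gamma_t(t^{1-\beta})<\infty$. It is zero if there is no such $\beta$.
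\end{Definition}

Every scheduler with lag at most $D$, causal or not, has $U^*-\Ex U_t\geq\Gamma_t(D)$.

\section{Bounds on the Rates of Convergence}

\subsection{Arbitrary Channel Sequences}

The following is our main result.

\begin{Theorem}\label{th:main}
There is a constant $C$, depending only on $\mathsf V$, with the following property. Let $D\geq1$ and $\eta,\epsilon\in(0,1]$, and set
\[
D'=C\,\frac D\eta\log\frac2{\rho\epsilon},\qquad D''=\frac{CD'}{\eta}.
\]
There is a deterministic, causal, threshold based scheduler such that, for every channel sequence and every $t$, we have $\|q_t\|_\infty\leq D'$ and
\begin{equation}\label{eq:main}
V_t(D)-S_t\leq\eta\,\big(V_t(D'')-V_t(D)\big)+\epsilon t.
\end{equation}
For OMA, $C$ is bounded by a polynomial in $n$.
\end{Theorem}
\begin{proof}Appendix \ref{ap:main}.\end{proof}

Since $0\leq V_t\leq t$, the theorem gives the worst-case loss $O(D/D')$ per slot up to a logarithm. It gives much more when additional lag is of little use to the clairvoyant. Both benchmarks in \eqref{eq:main} have bounded lag, so the bound remains informative when the channel statistics drift.

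The proof rests on two lemmas. The first controls the lag while nearly minimizing an arbitrary sequence of nonnegative costs.

\begin{Lemma}\label{lem:barrier}
Let $D,\Lambda\geq1$ and $\theta,\epsilon_1\in(0,1]$. There are a map $p:E\to E$ and a number
\[
D\leq D_1\leq C_0\,\frac D\theta\log\frac{2\Lambda}{\epsilon_1}
\]
such that the following holds for all cost vectors $c_t\in[0,\Lambda]^m$. If $J_t$ minimizes $c_{j,t}+p(q_{t-1})\cdot b_j$ in every slot, then $\|q_t\|_\infty\leq D_1$. Moreover, for every time-sharing schedule $x$ with lag at most $D$ up to time $t$,
\begin{equation}\label{eq:barrier}
\sum_{s\leq t}\big(c_{J_s,s}-x_s\cdot c_s\big)\leq2\theta\sum_{s\leq t}c_{J_s,s}+\epsilon_1t.
\end{equation}
The constant $C_0$ depends only on $\mathsf V$, and is polynomial in $n$ for OMA.
\end{Lemma}
\begin{proof}Appendix \ref{ap:barrier}.\end{proof}

The difficulty with a separate exponential correction for each user is cancellation. When two users have large and nearly equal corrections, a small change in the lag changes their difference by a large factor. The map $p$ instead acts on groups of users, chosen so that its terms never push a comparison in opposite directions.

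The second lemma shows that any schedule with good utility and bounded lag is nearly explained by slowly varying thresholds. Define
\[
\ell_t(\lambda)=c^\lambda_{J_t,t},\qquad \mathcal B=\{\lambda\in E:|\lambda|\leq1/\rho\}.
\]
The function $\ell_t$ is known to the scheduler at the end of slot $t$.

\begin{Lemma}\label{lem:dual}
If $|q_s|\leq M$ for all $s\leq t$, then, with $\lambda_0=0$,
\[
\inf_{\lambda_1,\dots,\lambda_t\in\mathcal B}\ \sum_{s\leq t}\big(\ell_s(\lambda_s)+M|\lambda_s-\lambda_{s-1}|\big)\leq V_t(4M)-S_t.
\]
\end{Lemma}
\begin{proof}Appendix \ref{ap:dual}.\end{proof}

We can now describe the scheduler. Take $p$ and $D_1$ from Lemma \ref{lem:barrier}, with
\begin{equation}\label{eq:param}
\theta=\frac\eta{4(n+1)},\qquad\epsilon_1=\frac\epsilon2,\qquad\Lambda=1+\frac{2\sqrt n}\rho,\qquad M=\frac{4\sqrt n\,D_1}\theta.
\end{equation}
Start with $\mu_0=0$. In slot $t$:
\begin{enumerate}
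\item Select $J_t$ using the thresholds $\mu_{t-1}-p(q_{t-1})$, breaking ties by index.
\item Give the function
\[
f_t(\lambda)=\frac1M\big(\ell_t(\lambda)+2\sqrt n\,\operatorname{dist}(\lambda,\mathcal B)\big)
\]
to the rule of Theorem \ref{th:chase} on the Euclidean space $E$. Let $\mu_t$ be the projection of its output $\xi_t$ onto $\mathcal B$.
\end{enumerate}

Over a finite horizon, neither the interior assumption nor a fixed set of choices is needed.

\begin{Theorem}\label{th:menu}
Let $b_1,\dots,b_m$ be any vectors in $[-1,1]^n$. Suppose that in each slot an arbitrary nonempty subset of $[m]$ is available, to both the scheduler and the clairvoyant. There is a constant $C$, depending only on the $b_j$, with the following property. For $T\geq2$, $D\geq1$ and $\eta\in(0,1]$, set $D'=CD(\log T)/\eta$ and $D''=CD'/\eta$. There is a deterministic causal scheduler with
\[
\|q_t\|_\infty\leq D',\qquad V_t(D)-S_t\leq\eta\,\big(V_t(D'')-V_t(D)\big)+1
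\]
at every $t\leq T$ up to which some time-sharing schedule has lag at most $D$.
\end{Theorem}
\begin{proof}Appendix \ref{ap:main}.\end{proof}

Theorem \ref{th:menu} covers lower and upper demands $\underline w\leq\overline w$, by using the vectors $a_j-w'$ with $w'$ a corner of the box $[\underline w,\overline w]$. It also covers initially empty queues $Z_t=(Z_{t-1}+y_t)_+$ whose net inputs $y_t$ lie in a finite subset of $[-\frac12,\frac12]^n$. For this, add every slack vector in $\{0,\frac12\}^n$ to each choice. A policy with backlog at most $D$ gives a time-sharing schedule with lag at most $D$. Conversely, a lag of at most $D'$ gives a backlog of at most $2D'$.

\subsection{Utility Rate of Convergence}

Taking expectations in \eqref{eq:main} and applying \eqref{eq:weak} to $V_t(D'')$ gives the following.

\begin{Corollary}\label{cor:stat}
On every stationary channel and for every $t$, the scheduler of Theorem \ref{th:main} satisfies
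\begin{equation}\label{eq:stat}
U^*-\Ex U_t\leq(1+\eta)\,\Gamma_t(D)+\epsilon+\frac{C\sqrt n\,D'}{\rho t}.
\end{equation}
\end{Corollary}

For instance, suppose that $\Gamma_t(D)\leq\delta\leq1$, and take $\eta=1$ and $\epsilon=\delta$. The scheduler then has lag $D'=O(D\log(2/\delta))$ and loses at most $3\delta+O(D'/t)$. The channel enters \eqref{eq:stat} only through $\Gamma_t(D)$. There is no separate term for estimation error or for the mixing time.

The next theorem shows that the lag in Theorem \ref{th:main} has the optimal order.

\begin{Theorem}\label{th:converse}
Let $D\geq1$, $0<\eta\leq\rho/(18\sqrt n)$ and $0<\epsilon\leq\eta^2$. There is a stationary channel, which is a function of a finite-state Markov chain, with the following property. Every causal scheduler whose lag never exceeds
\[
\frac{\rho}{432\sqrt n}\cdot\frac D\eta\log\frac1\epsilon
\]
satisfies $\liminf_{t}\big(U^*-\Ex U_t-(1+\eta)\Gamma_t(D)\big)>\epsilon$. This holds even if the scheduler is randomized and knows the channel statistics.
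\end{Theorem}
\begin{proof}Appendix \ref{ap:converse}.\end{proof}

Thus causality alone forces the factor $\log(1/\epsilon)/\eta$. Not knowing the statistics changes the worst-case factor only by a constant.

\subsection{Convergence from Above}

We say that the demands \emph{bind} on a stationary channel if $\Ex\max_jR_{j,1}>U^*$.

\begin{Theorem}\label{th:above}
Let $\beta\in(0,1)$.
\begin{enumerate}
\item There is a deterministic causal scheduler, depending only on $\mathsf V$, $w$ and $\beta$, with $\|A_t-w\|_\infty=O(t^{-\beta})$ uniformly over channel sequences. On every stationary channel with binding demands and $\beta^*>\beta$, the difference $\Ex U_t-U^*$ is positive for all large $t$, and has exact order $t^{-\beta}$.
\item On a stationary channel with $\beta^*<\beta$, no scheduler, causal or not, has both of the following properties: $\Ex U_t\geq U^*$ for all large $t$, and $\|A_t-w\|_\infty\leq Kt^{-\beta}$ almost surely for all $t$ and some constant $K$.
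\end{enumerate}
\end{Theorem}
\begin{proof}Appendix \ref{ap:above}.\end{proof}

As in \cite{source}, the surplus is collected in periods during which the demands are ignored. The construction there spends a fraction of order at least $t^{-1/9}$ of the time in such periods. Theorem \ref{th:main} reduces this fraction to the optimal exponent on each channel.

\section{Examples}

In this section, we compute $\beta^*$ for smooth channels with and without memory.

\begin{Definition}[\bf Regular Channel]
A stationary channel is regular with memory exponent $H\in[\frac12,1)$ if the following hold for some constants $K$ and $K_1,K_2,\dots$.
\begin{itemize}
\item[(R1)] The two largest values of $R_{j,1}+\lambda^*\cdot b_j$ differ by at most $y$ with probability at most $Ky$, for all $y>0$.
\item[(R2)] For every small enough $z\in E$, some time-sharing rule that depends only on the current performance vector has mean lag increment $z$ and mean reduced cost at most $K|z|^2$ at $\lambda^*$.
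\item[(R3)] For all $k,t\geq1$ and every measurable $f$ with $|f|\leq1$ and $\Ex f(R_1)=0$, we have $\Ex|\sum_{s\leq t}f(R_s)|^k\leq K_kt^{kH}$.
\item[(R4)] For all large $t$, the TBS with thresholds $\lambda^*$ has $\|q_t\|_\infty\geq t^H/K$ with probability at least $1/K$.
\end{itemize}
\end{Definition}

\begin{Proposition}\label{prop:hurst}
A regular channel with memory exponent $H$ has
\[
\beta^*=\frac{2(1-H)}{2-H}.
\]
\end{Proposition}
\begin{proof}Appendix \ref{ap:hurst}.\end{proof}

\begin{Example}[\bf Independent Fading]
Let the $R_t$ be i.i.d.\ with a bounded density. Assume that $G=\Ex g_1$ is twice continuously differentiable near $\lambda^*$, with a positive definite Hessian on $E$. The density bound gives (R1). For (R2), use the thresholds $\lambda$ with $\nabla G(\lambda)=z$. Their mean reduced cost is $G(\lambda^*)-G(\lambda)+(\lambda-\lambda^*)\cdot z=O(|z|^2)$. Hoeffding's inequality and the central limit theorem give (R3) and (R4) with $H=1/2$. Hence $\beta^*=2/3$. With binding demands, the temporal shares can therefore converge faster than the rate $t^{-1/2}$ of \cite{source} for the thresholds, while the mean utility stays above $U^*$.
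\end{Example}

\begin{Example}[\bf Long-range Dependence]
Consider two-user OMA with equal demands. Let $R_{2,t}=0$ and $R_{1,t}=\Phi(Z_t)$. Here $\Phi$ is the standard normal distribution function, and $Z_t$ is unit-variance fractional Gaussian noise with Hurst index $H>1/2$. Since $R_{1,t}$ is uniform, (R1) and (R2) hold.

The covariance matrix of $(Z_1,\dots,Z_t)$ has largest eigenvalue $r=O(t^{2H-1})$. The Gaussian H\"older inequality \cite{cdp} states that $\Ex\prod_{s\leq t}F(Z_s)\leq(\Ex F(Z_1)^r)^{t/r}$ for $F\geq0$. It gives $\Ex\exp(u\sum_{s\leq t}f(R_s))\leq\exp(u^2rt/2)$, and hence (R3). The optimal TBS serves the first user when $Z_t>0$. By the arcsine formula for the covariance of Gaussian signs, its lag has variance at least a constant times $t^{2H}$. The Paley--Zygmund inequality and (R3) then give (R4).
\end{Example}

\section{Conclusion}

We have shown that one threshold based scheduler nearly attains the clairvoyant trade-off between utility and lag on every bounded channel sequence. For a fixed system with interior demands, the lag grows by a factor of order $\log(1/\epsilon)/\eta$. This order is optimal for small $\eta$ and $\epsilon\leq\eta^2$. We have also found the exponent at which fairness can be approached while the mean utility converges from above. We have not optimized the dependence on the system, and we prove a polynomial bound on the constant only for OMA. The best constant for NOMA and the computational cost of the scheduler remain to be studied.

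\appendices

\section{Proof of Lemma \ref{lem:barrier}}\label{ap:barrier}

\textit{Step 1: Geometry.} Call the vectors $b_j-b_k$ \emph{differences}. They span $E$. Hence the hyperplanes orthogonal to the nonzero differences cut $E$ into finitely many closed pointed cones, called \emph{chambers}. Let $\mathcal N$ contain one generator $v$ of each extreme ray of the chambers. Scale it so that the smallest nonzero value of $|v\cdot e|$ over differences $e$ is $1$. Define
\[
h(u)=\sum_{j<k}|u\cdot(b_j-b_k)|.
\]
Then $h(v)\geq1$ on $\mathcal N$, and $h$ is linear on each chamber. So every $u\in E$ has a decomposition
\begin{equation}\label{eq:decomp}
u=\sum_{v\in\mathcal N}\alpha_vv,\qquad\alpha_v\geq0,\qquad h(u)=\sum_{v\in\mathcal N}\alpha_vh(v).
\end{equation}

Call $v,v'\in\mathcal N$ \emph{compatible} if $(v\cdot e)(v'\cdot e)\geq0$ for every difference $e$. If they are not compatible, cancellation in one term of $h$ gives
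\begin{equation}\label{eq:cancel}
h(v+v')\leq h(v)+h(v')-2.
\end{equation}
Let $\kappa\geq2$ be an upper bound on each of the following:
\begin{itemize}
\item $\|v\|_1$ for $v\in\mathcal N$;
\item the size of a pairwise compatible subset of $\mathcal N$;
\item the sum of the coefficients in one chosen decomposition \eqref{eq:decomp} of each $v+v'$, with $v,v'\in\mathcal N$;
\item $\sum_{j<k}|(b_j-b_k)_i|$ for $i\in[n]$.
\end{itemize}
The number $\kappa$ depends only on $\mathsf V$.

For OMA, $\mathcal N$ consists of the vectors $v_S=\mathbf 1_S-(|S|/n)\mathbf 1$, where $S$ is a nonempty proper subset of $[n]$. Two of them are compatible exactly when the sets are nested. Also $v_S+v_{S'}=v_{S\cup S'}+v_{S\cap S'}$, with $v_\varnothing=v_{[n]}=0$. So we may take $\kappa=n$.

\textit{Step 2: The correction.} Set $\omega=3\kappa D$ and $\epsilon_0=\epsilon_1/(2\kappa^2)$, and let
\[
\phi(y)=\epsilon_0\big((1+\theta)^{y/\omega}-1\big)_+.
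\]
Since $\phi(y)+\epsilon_0=\epsilon_0(1+\theta)^{y_+/\omega}$, we have
\begin{equation}\label{eq:stable}
|\phi(y')-\phi(y)|\leq\theta\,(\phi(y)+\epsilon_0)\qquad\text{whenever }|y'-y|\leq\omega.
\end{equation}
Let $Y_0$ solve $\phi(Y_0)=\Lambda$, so that $Y_0=\omega\log(1+\Lambda/\epsilon_0)/\log(1+\theta)$. Set
\[
Y=Y_0+\omega,\qquad B=(\kappa+2)Y,\qquad D_1=\kappa(B+Y).
\]
This $D_1$ satisfies the stated bound, with $C_0$ polynomial in $\kappa$. For $q\in E$, define
\[
y_v(q)=v\cdot q-Bh(v),\qquad
\Psi(q)=\sum_{v\in\mathcal N}\int_{-\infty}^{y_v(q)}\phi(y)\,dy,\qquad
p(q)=\nabla\Psi(q)=\sum_{v\in\mathcal N}\phi(y_v(q))\,v.
\]
Note that $\Psi\geq0$ and $\Psi(0)=0$.

Call $q\in E$ \emph{safe} if $y_v(q)\leq Y$ for all $v\in\mathcal N$. A safe $q$ has two properties.

(a) $\|q\|_\infty\leq D_1$. Indeed, $v\cdot q\leq(B+Y)h(v)$ on $\mathcal N$. By \eqref{eq:decomp}, $u\cdot q\leq(B+Y)h(u)$ for all $u\in E$. Take for $u$ the projection onto $E$ of a signed unit coordinate vector, for which $h(u)\leq\kappa$.

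(b) The set $\mathcal A(q)=\{v\in\mathcal N:y_v(q)\geq-Y\}$ is pairwise compatible. Indeed, for $v,v'\in\mathcal A(q)$, decomposing $v+v'$ gives
\[
B\big(h(v)+h(v')\big)-2Y\leq(v+v')\cdot q\leq Bh(v+v')+\kappa Y.
\]
If \eqref{eq:cancel} held, we would have $2B\leq(\kappa+2)Y=B$, which is false.

\textit{Step 3: The lag stays safe.} The vector $q_0=0$ is safe. Suppose that $q_{t-1}$ is safe, and fix $v\in\mathcal N$. If $y_v(q_{t-1})\leq Y_0$, then $y_v(q_t)\leq Y_0+\kappa\leq Y$.

Otherwise $\phi(y_v(q_{t-1}))>\Lambda$. Suppose that $v\cdot(b_{J_t}-b_k)>0$ for some $k$. This product is then at least $1$. By (b), every other term of $p(q_{t-1})\cdot(b_{J_t}-b_k)$ is nonnegative, so
\[
p(q_{t-1})\cdot(b_{J_t}-b_k)>\Lambda\geq c_{k,t}-c_{J_t,t}.
\]
This contradicts the choice of $J_t$. Hence $v\cdot b_{J_t}=\min_kv\cdot b_k$. The minimum is at most zero, because the convex hull of the $b_k$ contains the origin. So $y_v$ does not increase. Therefore $q_t$ is safe, and (a) gives the bound on the lag.

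\textit{Step 4: The cost.} Let $X_s=q_s-q^x_s$. Fix $s\leq t$, and write $q=q_{s-1}$ and $J=J_s$. By the mean value theorem, there is a point $\widetilde X$ between $X_{s-1}$ and $X_s$ with
\begin{equation}\label{eq:mvt}
\Psi(X_s)-\Psi(X_{s-1})=\sum_kx_{k,s}\,p(\widetilde X)\cdot(b_J-b_k).
\end{equation}
We have $\|\widetilde X-q\|_\infty\leq D+2\leq3D$, so $|y_v(\widetilde X)-y_v(q)|\leq\omega$ for all $v$. In particular, vectors outside $\mathcal A(q)$ contribute to neither $p(q)$ nor $p(\widetilde X)$.

Let $e=b_J-b_k$. By (b), the numbers $v\cdot e$ for $v\in\mathcal A(q)$ are all nonnegative or all nonpositive. There are at most $\kappa$ of them, each of absolute value at most $2\kappa$. So \eqref{eq:stable} gives
\[
\big|(p(\widetilde X)-p(q))\cdot e\big|
\leq\theta\sum_{v\in\mathcal A(q)}\big(\phi(y_v(q))+\epsilon_0\big)|v\cdot e|
\leq\theta\,|p(q)\cdot e|+\epsilon_1.
\]
The choice of $J$ gives $p(q)\cdot e\leq c_{k,s}-c_{J,s}$. The function $z\mapsto z+\theta|z|$ is nondecreasing, and the costs are nonnegative. Hence
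\[
p(\widetilde X)\cdot e\leq(1+\theta)c_{k,s}-(1-\theta)c_{J,s}+\epsilon_1.
\]
Substituting in \eqref{eq:mvt},
\begin{equation}\label{eq:step}
\Psi(X_s)-\Psi(X_{s-1})\leq(1+\theta)\,x_s\cdot c_s-(1-\theta)\,c_{J_s,s}+\epsilon_1.
\end{equation}
Sum over $s$, and use $\Psi(X_t)\geq0=\Psi(X_0)$. This shows that $1+\theta$ times the left side of \eqref{eq:barrier} is at most its right side. The right side is nonnegative, so \eqref{eq:barrier} follows. \hfill$\square$

\section{Proof of Lemma \ref{lem:dual}}\label{ap:dual}

Set $\lambda_{t+1}=0$ and $W=\sum_{s=0}^t|\lambda_{s+1}-\lambda_s|$. Summation by parts gives
\[
\Big|\sum_{s\leq t}\lambda_s\cdot b_{J_s}\Big|=\Big|\sum_{s\leq t}q_s\cdot(\lambda_s-\lambda_{s+1})\Big|\leq MW.
\]
Since $\ell_s(\lambda)=g_s(\lambda)-R_{J_s,s}-\lambda\cdot b_{J_s}$, the sum in the lemma is at most $F-S_t$, where
\[
F=\sum_{s\leq t}g_s(\lambda_s)+2MW.
\]

Projecting each $\lambda_s$ onto $\mathcal B$ does not increase $W$. It does not increase $g_s(\lambda_s)$ either. Indeed, $g_s$ is convex, and $g_s(\lambda)\geq g_s(0)$ outside $\mathcal B$ by \eqref{eq:basic}. It therefore suffices to show that the infimum of $F$ over $E^t$ is at most $V_t(4M)$.

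We can write
\[
F=\max_{x,z}\ \sum_{s\leq t}\Big[x_s\cdot R_s+\lambda_s\cdot\Big(\sum_jx_{j,s}b_j-z_s+z_{s-1}\Big)\Big].
\]
Here $x$ ranges over time-sharing schedules, and $z_0,\dots,z_t$ range over the ball of radius $2M$ in $E$. The expression is affine in $(x,z)$ and in $(\lambda_s)$, and the maximum is over a compact convex set. By the minimax theorem, the infimum and the maximum can be exchanged. The inner infimum is then $-\infty$ unless $q^x_s=z_s-z_0$ for all $s$. In that case $x$ has lag at most $4M$, and the value is at most $V_t(4M)$. \hfill$\square$

\section{Proofs of Theorems \ref{th:main} and \ref{th:menu}}\label{ap:main}

\textit{Proof of Theorem \ref{th:main}.} Let $c_s=c_s^{\mu_{s-1}}$. By \eqref{eq:basic}, $c_s\in[0,\Lambda]^m$. The scheduler minimizes $c_{j,s}+p(q_{s-1})\cdot b_j$, so Lemma \ref{lem:barrier} applies. In particular, $\|q_s\|_\infty\leq D_1$ and $|q_s|\leq M$. Define
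\[
L=\sum_{s\leq t}c_{J_s,s}=\sum_{s\leq t}\ell_s(\mu_{s-1}),\qquad W=\sum_{s\leq t}|\mu_s-\mu_{s-1}|.
\]

The function $\ell_s$ is $2\sqrt n$-Lipschitz, so $\ell_s(\mu_s)\leq Mf_s(\xi_s)$. Projection does not increase distances, and $Mf_s=\ell_s$ on $\mathcal B$. Theorem \ref{th:chase} and Lemma \ref{lem:dual} therefore give
\[
\sum_{s\leq t}\ell_s(\mu_s)+MW\leq(n+1)\big(V_t(4M)-S_t\big).
\]
Replacing $\ell_s(\mu_s)$ by $\ell_s(\mu_{s-1})$ adds at most $2\sqrt n\,W\leq MW/2$ in total. Hence
\begin{equation}\label{eq:learn}
L+\frac M2W\leq(n+1)\big(V_t(4M)-S_t\big).
\end{equation}

Let $x$ attain $V_t(D)$, and let $X_s=q_s-q^x_s$. By the definition of the reduced costs,
\[
V_t(D)-S_t=\sum_{s\leq t}\big(c_{J_s,s}-x_s\cdot c_s\big)+\sum_{s\leq t}\mu_{s-1}\cdot(X_s-X_{s-1}).
\]
The first sum is at most $2\theta L+\epsilon t/2$, by \eqref{eq:barrier}. Since $\mu_0=0$ and $\|X_s\|_\infty\leq2D_1$, the second sum equals
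\[
\sum_{s<t}(\mu_s-\mu_{s-1})\cdot(X_t-X_s)\leq4\sqrt n\,D_1W=\theta MW.
\]
Combining these bounds with \eqref{eq:learn} and \eqref{eq:param},
\[
V_t(D)-S_t\leq\frac\eta2\big(V_t(4M)-S_t\big)+\frac{\epsilon t}2.
\]
Equivalently,
\[
\Big(1-\frac\eta2\Big)\big(V_t(D)-S_t\big)\leq\frac\eta2\big(V_t(4M)-V_t(D)\big)+\frac{\epsilon t}2.
\]
The right side is nonnegative and $1-\eta/2\geq1/2$. So \eqref{eq:main} holds with $4M$ in place of $D''$. Finally, $D_1\leq D'$ and $4M\leq D''$ for a suitable $C$ that is polynomial in $n$ and $C_0$. The theorem follows because $V_t$ is nondecreasing. \hfill$\square$

\medskip
\textit{Proof of Theorem \ref{th:menu}.} Add the signed unit vectors to the $b_j$, as choices that are never available. Then $E=\mathbb R^n$. Take all maxima, minima and time-sharing vectors over the available choices. Run the same scheduler with $\epsilon=1/T$ and $\mathcal B=E$, and with
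\[
\Lambda=2\Lambda_0T+1,\qquad\text{where }\Lambda_0=1+2\sqrt n\,(n+1)T.
\]
Apply Theorem \ref{th:chase} with the constant sequence $\lambda_s=0$. Since $f_s(0)\leq1$, it gives $|\mu_s|\leq(n+1)T$ for $s\leq T$. So the costs of all available choices lie in $[0,\Lambda_0]$.

Step 3 of Appendix \ref{ap:barrier} is replaced by the following induction. Fix a time-sharing schedule $x$ with lag at most $D$ up to time $t$. Suppose that $q_0,\dots,q_{s-1}$ are safe, where $s\leq t$. Inequality \eqref{eq:step} used only the safety of the preceding lag, so it holds in the first $s$ slots. Summing it gives $\Psi(X_s)\leq2\Lambda_0T+1=\Lambda$. Since $\phi>\Lambda$ above $Y_0$, we have $y_v(X_s)\leq Y_0+1$ for every $v$. Therefore
\[
y_v(q_s)\leq Y_0+1+\kappa D\leq Y,
\]
and $q_s$ is safe. Thus both conclusions of Lemma \ref{lem:barrier} hold up to time $t$, with $D_1=O(D(\log T)/\eta)$.

Lemma \ref{lem:dual} holds for $\mathcal B=E$ by the same proof, with the projection omitted. The proof of Theorem \ref{th:main} now applies unchanged, and $\epsilon t\leq1$. \hfill$\square$

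\section{Proof of Theorem \ref{th:converse}}\label{ap:converse}

Set
\[
\tau=\lceil2\sqrt n\,D/\rho\rceil,\qquad\theta=\frac{3\eta\tau}D\leq\frac{9\sqrt n\,\eta}\rho\leq\frac12,\qquad r=\frac{1+\theta}{1-\theta}\leq3.
\]
Let $K$ be the largest integer with $r^K<\eta/(2\epsilon)$. The assumptions give $\eta/(2\epsilon)\geq\max(9,\epsilon^{-1/4})$, so $K\geq1$. Since $\log r\leq3\theta$,
\[
2K\geq K+1\geq\frac{\log(1/\epsilon)}{4\log r}\geq\frac{\rho\log(1/\epsilon)}{108\sqrt n\,\eta}.
\]
Hence the lag of the scheduler is at most $KD/2$.

Let $(Y_k)$ be a stationary Markov chain on $\{r^{-l}:0\leq l\leq K\}$. The state is multiplied by $r$ with probability $(1-\theta)/2$, and divided by $r$ with probability $(1+\theta)/2$. A move that would leave the state space is suppressed. The stationary probability of $r^{-l}$ is $\pi_0r^l$, where $\pi_0\geq r^{-K}/(K+1)$.

At state $y$, an upward move contributes $\theta y$ to the mean increment, and a downward move contributes $-\theta y$. They cancel except at the two extreme states. Therefore
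\begin{equation}\label{eq:chain}
\Ex Y_k=(K+1)\pi_0,\qquad\Ex|Y_{k+1}-Y_k|=2K\theta\pi_0,\qquad
\Ex\big|\Ex[Y_{k+1}-Y_k\mid Y_k]\big|=2\theta\pi_0.
\end{equation}

Choose a difference $e=a_j-a_{j'}$ and a user $i$ with $e_i=1$. Divide time into blocks of length $\tau$, with an independent uniform offset that is known to the scheduler. In block $k$, a virtual user has utility $Y_k$ if it contains user $i$, and zero otherwise. This channel is stationary.

Consider any schedule with bounded lag, and let $z_k$ be the lag of user $i$ at the end of block $k$. By summation by parts, its total utility up to time $t$ is
\[
w_i\sum_{s\leq t}Y_{k(s)}+\sum_kz_k(Y_k-Y_{k+1})+O(1).
\]
Here $k(s)$ is the block containing $s$, the second sum is over the blocks that end before $t$, and the remainder is bounded in $t$.

For a causal scheduler, $z_k$ is conditionally independent of $Y_{k+1}$ given $Y_k$. By \eqref{eq:chain}, each term of the second sum has mean at most $(KD/2)\cdot2\theta\pi_0=KD\theta\pi_0$.

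The clairvoyant can move its lag linearly between any two points of the segment $[-De,De]$ in one block, since $2D|e|/\tau\leq\rho$. From the second block on, it can therefore choose $z_k=D\operatorname{sign}(Y_k-Y_{k+1})$. Each term then has mean $2KD\theta\pi_0$. It follows that
\[
\liminf_t\frac{\Ex V_t(D)-\Ex S_t}t\geq\frac{KD\theta\pi_0}\tau=3\eta K\pi_0.
\]
Also $\Gamma_t(D)\leq U^*\leq\Ex Y_k\leq2K\pi_0$. Consequently,
\[
\liminf_t\big(U^*-\Ex U_t-(1+\eta)\Gamma_t(D)\big)\geq\eta K\pi_0\geq\frac\eta2r^{-K}>\epsilon.
\]
This proves the theorem. \hfill$\square$

\section{Proof of Theorem \ref{th:above}}\label{ap:above}

For the first part, the scheduler runs in phases $k=1,2,\dots$. Let $N_k=\lceil2^{k(1-\beta)}\rceil$. Phase $k$ begins with $N_k$ slots in which all thresholds are zero. For the next $2^k$ slots, it runs a fresh copy of the scheduler of Theorem \ref{th:main}, with
\[
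\eta=1,\qquad\epsilon=2^{-k},\qquad D=D_k=\max(1,N_k/k^2).
\]
This copy has lag $O(kD_k)=o(N_k)$. During phase $k$, the total lag is therefore $O(N_k)$, while $t$ has order $2^k$. Hence $\|A_t-w\|_\infty=O(t^{-\beta})$. By \eqref{eq:weak}, $\Ex U_t-U^*\leq O(t^{-\beta})$.

Since $\beta^*>\beta$, there are $\beta'>\beta$ and $K'>0$ with $s\,\Gamma_s(s^{1-\beta'})\leq K's^{1-\beta'}$ for all $s$. For large $k$ and all $s\leq2^k$, we have $s^{1-\beta'}\leq D_k$. By stationarity and Corollary \ref{cor:stat}, the mean utility of the first $s$ slots of the $k$th copy is at least
\[
sU^*-2K'2^{k(1-\beta')}-1-O(kD_k)=sU^*-o(N_k),
\]
uniformly in $s$. Each slot with zero thresholds has mean utility $U^*+\gamma$, where $\gamma>0$ because the demands bind. So, throughout phase $k$,
\[
\Ex S_t-tU^*\geq\gamma\sum_{l<k}N_l-o(N_k).
\]
For large $k$, this is at least a positive constant times $t^{1-\beta}$.

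For the second part, suppose that such a scheduler exists, and take $\beta'\in(\beta^*,\beta)$. For large $t$, its lag up to time $t$ is at most $Kt^{1-\beta}\leq t^{1-\beta'}$. Hence $\Gamma_t(t^{1-\beta'})\leq U^*-\Ex U_t\leq0$ for all large $t$. This gives $\beta'\leq\beta^*$, a contradiction. \hfill$\square$

\section{Proof of Proposition \ref{prop:hurst}}\label{ap:hurst}

Write $\beta_H=2(1-H)/(2-H)$ and $D=t^{1-\beta}$. Note that $\beta<\beta_H$ exactly when $2(1-\beta)(1-H)/H>\beta$. All reduced costs are taken at $\lambda^*$.

Suppose first that $\beta<\beta_H$. Choose $H'\in(H,1)$ with $\beta<\beta_{H'}$. For large $t$, let $\tau$ be the largest integer with $2\tau^{H'}\leq D$, and set $\delta=\tau^{H'-1}$. Let $u_1,\dots,u_d$ be an orthonormal basis of $E$. Take the $2d$ rules given by (R2) for $z=\pm\delta u_i$.

Divide time into blocks of length $\tau$. Call a block \emph{good} if, for each rule, every partial sum of its lag increments in the block is within $\delta\tau/(2\sqrt d)$ of its mean. Apply (R3) with $k>3/(H'-H)$, Markov's inequality and a union bound. For large $\tau$, a block is good with probability at least $1-\tau^{-2}$.

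On a good block, every unit vector in $E$ has a positive inner product with one of the $2d$ block totals. So the origin lies in their convex hull. The corresponding mixture of the rules returns the lag to zero, and keeps it below $2\delta\tau\leq D$ within the block. Its reduced cost is at most the sum of those of the $2d$ rules. On other blocks, use a fixed time-sharing vector with zero lag increment.

The mean reduced cost per block is $O(\tau\delta^2+1/\tau)=O(\tau\delta^2)$. Restrict this schedule to the first $t$ slots and apply \eqref{eq:identity}. We obtain
\[
t\,\Gamma_t(D)\leq O\big((t+\tau)\delta^2+D\big)=O(t\delta^2+D).
\]
Now $\delta^2=O(t^{-2(1-\beta)(1-H')/H'})=O(t^{-\beta})$. Hence $\beta\leq\beta^*$.

Suppose next that $\beta>\beta_H$. Use blocks of length $\tau=\lceil(4KD)^{1/H}\rceil$. Since $\beta>1-H$, we have $\tau=o(t)$. By (R4), with probability at least $1/K$, the lag of the TBS with thresholds $\lambda^*$ changes by at least $4D$ over a given block. The lag of any schedule with lag at most $D$ changes by at most $2D$. Since $\|b_j-b_k\|_\infty\leq2$, such a schedule then places total weight at least $D$ on choices other than those of the TBS.

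Let $y=D/(4K^2\tau)$. By (R1) and Markov's inequality, with probability at least $1-1/(2K)$, fewer than $D/2$ slots of the block offer such a choice at reduced cost at most $y$. So, with probability at least $1/(2K)$, every schedule with lag at most $D$ has reduced cost at least $yD/2$ in the block. By \eqref{eq:identity}, for some $c>0$,
\[
\Gamma_t(D)\geq c\,(D/\tau)^2-O(D/t).
\]
The first term has order $t^{-2(1-\beta)(1-H)/H}$, which dominates $D/t=t^{-\beta}$. Hence $t^\beta\Gamma_t(t^{1-\beta})\to\infty$ for every $\beta\in(\beta_H,1)$. Therefore $\beta^*=\beta_H$. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{liu} X.~Liu, E.~K.~P. Chong, and N.~B. Shroff, ``Opportunistic transmission scheduling with resource-sharing constraints in wireless networks,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~19, no.~10, 2001.

\bibitem{general} S.~Shahsavari, F.~Shirani, and E.~Erkip, ``A general framework for temporal fair user scheduling in NOMA systems,'' \emph{IEEE J. Sel. Topics Signal Process.}, vol.~13, no.~3, 2019.

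\bibitem{source} F.~Shirani, S.~Shahsavari, and E.~Erkip, ``On the rates of convergence in learning of optimal temporally fair schedulers,'' arXiv:1905.09843, 2019.

\bibitem{berry} R.~A. Berry and R.~G. Gallager, ``Communication over fading channels with delay constraints,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, no.~5, 2002.

\bibitem{downlink} M.~J. Neely, ``Optimal energy and delay tradeoffs for multiuser wireless downlinks,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, no.~9, 2007.

\bibitem{superfast} M.~J. Neely, ``Super-fast delay tradeoffs for utility optimal fair scheduling in wireless networks,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~24, no.~8, 2006.

\bibitem{huang} L.~Huang, X.~Liu, and X.~Hao, ``The power of online learning in stochastic network optimization,'' in \emph{Proc. ACM SIGMETRICS}, 2014.

\bibitem{energy} M.~J. Neely, ``Energy-aware wireless scheduling with near optimal backlog and convergence time tradeoffs,'' arXiv:1411.4740, 2014.

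\bibitem{short} S.~Shahsavari, F.~Shirani, and E.~Erkip, ``On the fundamental limits of multi-user scheduling under short-term fairness constraints,'' in \emph{Proc. IEEE ISIT}, 2019.

\bibitem{bray} R.~L. Bray, ``Logarithmic regret in multisecretary and online linear programs with continuous valuations,'' arXiv:1912.08917, 2019.

\bibitem{chenwang} Y.~Chen and W.~Wang, ``Beyond non-degeneracy: Revisiting certainty equivalent heuristic for online linear programming,'' arXiv:2501.01716, 2025.

\bibitem{lizhang} M.~Li and J.~Zhang, ``A first-order learning algorithm for online resource allocation with constant regret,'' arXiv:2609.05895, 2026.

\bibitem{universal} M.~J. Neely, ``Universal scheduling for networks with arbitrary traffic, channels, and mobility,'' in \emph{Proc. IEEE CDC}, 2010.

\bibitem{aap} B.~Awerbuch, Y.~Azar, and S.~Plotkin, ``Throughput-competitive on-line routing,'' in \emph{Proc. IEEE FOCS}, 1993.

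\bibitem{barany} I.~B\'ar\'any, ``On a class of balancing games,'' \emph{J. Combin. Theory Ser. A}, vol.~26, 1979.

\bibitem{akk} E.~Anshelevich, D.~Kempe, and J.~Kleinberg, ``Stability of load balancing algorithms in dynamic adversarial systems,'' in \emph{Proc. ACM STOC}, 2002.

\bibitem{andrews} M.~Andrews and L.~Zhang, ``Scheduling over nonstationary wireless channels with finite rate sets,'' \emph{IEEE/ACM Trans. Netw.}, vol.~14, no.~5, 2006.

\bibitem{argue} C.~J. Argue, A.~Gupta, G.~Guruganesh, and Z.~Tang, ``Chasing convex bodies with linear competitive ratio,'' in \emph{Proc. ACM-SIAM SODA}, 2020.

\bibitem{sellke} M.~Sellke, ``Chasing convex bodies optimally,'' in \emph{Proc. ACM-SIAM SODA}, 2020.

\bibitem{cdp} W.-K. Chen, N.~Dafnis, and G.~Paouris, ``Improved H\"older and reverse H\"older inequalities for Gaussian random vectors,'' \emph{Adv. Math.}, vol.~280, 2015.

\end{thebibliography}

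\end{document}
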